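# Coflow Scheduling under Exact Slowdown Constraints: The Optimal Approximation Factor of σ-Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slowdown constraint limits how much longer a coflow may take in a shared fabric than alone. De Pellegrini et al. stated that one can efficiently find a priority order that meets these constraints port by port (a *primal-feasible* order) and 4-approximates the weighted coflow completion time. We show that this statement is false, and we determine the factor that replaces it.

Consider N coflows released together on an M×M switch, each using at most d ports. A deterministic polynomial-time algorithm finds a primal-feasible order whenever one exists. Its greedy schedule has approximation factor 2 ln d + O(ln ln d), and exceeds the slowdown bound by a factor of at most 2. Achieving 2 ln d − O(ln ln d) with such an order is NP-hard, when the service order inside each coflow is prescribed.

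With rate control we obtain factor 1+ε and no violation. This takes polynomial time if no coflow contributes more than an ε³/M² share of the optimum, up to logarithmic factors. It takes quasi-polynomial time if M is polylogarithmic and the volumes and capacities have quasi-polynomial spread. Without restrictions, violation-free scheduling is NP-hard to approximate within $2^{\log^{1-\varepsilon}(NM)}$.

## I. Introduction

A distributed computation often has to wait until a whole group of transfers has ended. Such a group is a coflow [2], and a scheduler is usually judged by the weighted sum of the coflow completion times (CCTs). Optimizing this sum alone can leave some coflows waiting far longer than their size justifies.

*Coflow fairness.* De Pellegrini, Gupta, El Azouzi, Gueye, Richier and Leguay [1] therefore bound the slowdown of every coflow by a parameter $E$. Their algorithm CoFair computes a priority order, or σ-order. Their main theorem [1, Thm. 8] states that this order is primal-feasible and that, with zero multipliers, its weighted CCT is at most four times the constrained optimum. Sec. III gives three coflows on which the ratio is unbounded. This reopens the question of what can be achieved when the constraints are not relaxed.

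*Main contributions.* As in that theorem, all coflows are released at time zero. Let $d\le 2M$ be the largest number of ports used by one coflow.

1. We compute a primal-feasible order within a factor $\ln d+O(\ln\ln d)$ of the best one, measured by port loads. Under greedy rate allocation the factor is $2\ln d+O(\ln\ln d)$ (Thm. 3). Neither bound depends on the number of coflows, the volumes, the weights or $E$.
2. Both factors are optimal up to the $O(\ln\ln d)$ term unless P = NP (Thm. 1). For the second, the service order inside a coflow is part of the input.
3. Greedy allocation of a primal-feasible order guarantees slowdown $2E$ only. With rate control we obtain slowdown at most $E$ and factor $1+\varepsilon$ (Thm. 4). The running time is polynomial when each coflow contributes little to the optimum. It is quasi-polynomial on small fabrics with volumes and capacities of moderate spread. Under conditions of the same kind, σ-orders achieve $2+\varepsilon$ in place of 4 (Cor. 1).
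4. Some restriction is necessary in item 3: in general, violation-free scheduling is NP-hard to approximate within an almost polynomial factor (Thm. 2).

Sec. II reviews earlier work, and Sec. III gives the model and the counterexample. Sec. IV states the lower bounds. Sec. V turns feasibility into a covering problem, which Sec. VI solves. Sec. VII concludes. The remaining proofs are in the Appendix.

## II. Related works

Without slowdown constraints, concurrent open shop has a primal-dual 2-approximation [4], which is optimal [7]. It leads to factor 4 for coflows [3], [5]. With rate control, time stretching gives $2+\varepsilon$ [6]. For integral matchings the factor was lowered to 3.415 [8] and recently to 2.77 [9]. These algorithms do not preserve deadlines. Coflex [10] and Utopia [11] provide other notions of fairness, based on guaranteed rates or on a reference scheduler.

Deadlines can be expressed through general cost functions. On one machine without release times, constant factors are known [12], [13]. The closest result to ours is due to Kulkarni and Li [14]. They give an $O(\log(m\log P))$-approximation for concurrent open shop with general costs and release times, where $m$ is the number of machines and $P$ the spread of the sizes. In our setting, Thm. 3 removes $P$, replaces $m$ by $d$, and identifies the leading constant. Set cover reductions were used for other concurrent open shop objectives in [15], [16].

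We use knapsack-cover inequalities [17] and randomized rounding with alteration. Chekuri and Quanrud [18], improving on [19], obtain in this way the factor $\ln\Delta+\ln\ln\Delta+O(1)$ when each variable occurs in at most $\Delta$ covering constraints. Here a variable can occur in about $Nd$ constraints. Quasi-uniform sampling [20] removes dependencies of this kind, but loses constant factors. Our main new tool is Lemma 4, which repairs a whole chain of nested constraints at essentially the price of one.

Thm. 4 combines two established ideas: geometric approximation of demand profiles, as in [21], and guessing expensive items before rounding a vertex solution [22].

## III. Motivations

### A. System model

The fabric has $M$ ingress and $M$ egress ports, and port $\ell$ has capacity $B_\ell$. A *pair* consists of an ingress and an egress port. Coflow $j$ has weight $w_j\ge0$ and sends volume $v_{ej}\ge 0$ over pair $e$. Coflows are nonempty and all data are rational. A schedule assigns piecewise constant rates, in continuous time, within the capacities.

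| Symbol | Meaning |
|---|---|
| $p_{\ell j}$ | volume of coflow $j$ on port $\ell$, divided by $B_\ell$ |
| $V_\ell$ | $\sum_j p_{\ell j}$ |
| $C_j^0$ | $\max_\ell p_{\ell j}$, the CCT in isolation |
| $\phi_jC_j/C_j^0$ | slowdown, with $\phi_j>0$ (*plain* if $\phi_j=1$) |
| $D_j$ | $E\,C_j^0/\phi_j$, the deadline imposed by the bound $E$ |
| $d$ | largest number of ports used by one coflow |

The Progress Scheduling problem of [1] is
$$\text{minimize } \sum_j w_jC_j\quad\text{subject to}\quad C_j\le D_j\ \text{ for all } j. \tag{PS}$$
Its optimum is OPT. A batch is *feasible* if (PS) has a solution.

### B. σ-order schedulers

For an order σ, write $h\preceq j$ if $h=j$ or $h$ precedes $j$, and put
$$C_j^\sigma=\max_\ell\sum_{h\preceq j}p_{\ell h}.$$
The order is *primal-feasible* if $C_j^\sigma\le D_j$ for all $j$. Let $\mathrm{OPT}^p$ be the minimum of $\sum_j w_jC_j^\sigma$ over these orders.

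The *greedy allocation* scans the pending flows by priority and gives each the largest rate left on its two ports. The flows of one coflow are scanned in an arbitrary order fixed in the input. The resulting CCTs are denoted $\widehat C_j$.

A batch has *disjoint pairs* if no two pairs that carry traffic share a port. This case is concurrent open shop.

**Lemma 1** (see [1], [3]). *(i) Sorting the coflows by their CCTs $C_j$ in any schedule gives $C_j^\sigma\le C_j$. Hence $\mathrm{OPT}^p\le\mathrm{OPT}$. (ii) Always $\widehat C_j\le2C_j^\sigma$. With disjoint pairs, $\widehat C_j\le C_j^\sigma$.*

*Proof.* (i) All coflows $h\preceq j$ have ended by time $C_j$. (ii) While a flow of $j$ is pending, one of its two ports is saturated by coflows $h\preceq j$. Each port is in this state for at most $C_j^\sigma$ time. With disjoint pairs, the slower port of the pair is saturated throughout. ∎

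*Example.* Let $u\ge2$ be an integer and let all capacities be 1. Three coflows share one pair, with volumes $u,1,u^2$ and weights $u,2,1$. Coflow 3 also sends volume $1/2$ over a disjoint pair. As in [1], let $\phi_j$ be the total volume of $j$, and take $E=u^2+u+1$. Then
$$D_1=D_2=E,\qquad D_3=E-\frac{E}{2u^2+1}\in[E-1,E).$$

Only coflows 1 and 2 may be last. CoFair with zero multipliers chooses the smaller ratio of weight to volume, so it puts coflow 1 last. Its schedule is feasible for (PS) and costs at least $uE$. The feasible order $(1,3,2)$ costs $u^2+(E-1)+2E<4E$. The ratio therefore exceeds $u/4$.

The proof in [1] fails where it bounds the squared load of all unscheduled coflows by a quantity that counts only those allowed to be last.

## IV. Scheduling under slowdown constraints

No other polynomial-time rule restores a constant factor. Both theorems below hold with unit capacities and with $E$ equal to its smallest feasible value. They are proved in the Appendix.

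**Theorem 1.** *There are constants $c,c'>0$ with the following property. Unless P = NP, no polynomial-time algorithm finds, for every feasible batch of the stated kind, a primal-feasible order satisfying:*

1. *$\sum_j w_jC_j^\sigma\le(\ln d-c\ln\ln d)\,\mathrm{OPT}$, for any fixed, sufficiently large bound $d$, with plain slowdown and disjoint pairs;*
2. *$\sum_j w_j\widehat C_j\le(2\ln d-c\ln\ln d)\,\mathrm{OPT}$, for any fixed, sufficiently large bound $d$;*
3. *$\sum_j\widehat C_j\le c'\ln M\cdot\mathrm{OPT}$, with unit weights, plain slowdown and disjoint pairs.*

When pairs share ports, meeting the true deadlines is much harder than meeting them port by port.

**Theorem 2.** *For every fixed $\varepsilon>0$, (PS) is NP-hard to approximate within $2^{\log^{1-\varepsilon}(NM)}$, even with plain slowdown and weights in $\{0,1\}$.*

## V. Slowdown feasibility

### A. Targets and levels

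**Lemma 2.** *Given targets $T_j$, some order has $C_j^\sigma\le T_j$ for all $j$ if and only if*
$$\sum_{j:T_j\le t}p_{\ell j}\le t\qquad\text{for all }\ell\text{ and }t\ge0. \tag{1}$$
*In that case, sorting by targets gives such an order.*

*Proof.* For necessity, consider the last coflow in the order with $T_j\le t$. The sum in (1) is at most its $C_j^\sigma$. For sufficiency, sort by targets and take $t=T_j$. ∎

Thus sorting by deadlines tests primal feasibility. From now on we assume that the test succeeds. In particular $D_j\ge C_j^0$.

For a rational $\eta\in(0,1]$, let
$$\tau_0=0,\qquad\tau_1=\min_jC_j^0,\qquad\tau_{k+1}=(1+\eta)\tau_k\quad(k\ge1).$$
Let $K$ be the first index with $\tau_K\ge\max_jD_j$. A *level* $k_j\in\{1,\dots,K\}$ defines the target $T_j=\min\{\tau_{k_j},D_j\}$. The deadlines themselves are never rounded.

Encode the levels by $x_{jk}=\mathbf 1[k_j>k]$. These vectors are the vertices of
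$$\mathcal X=\{x:\ 1=x_{j0}\ge x_{j1}\ge\dots\ge x_{jK}=0\ \text{ for all }j\}.$$
On them, the linear function
$$\operatorname{cost}(x)=\sum_jw_j\sum_{k=0}^{K-1}(\tau_{k+1}-\tau_k)x_{jk}$$
equals $\sum_jw_j\tau_{k_j}$, which is at least $\sum_jw_jT_j$.

Let $\mathcal G=\{\tau_1,\dots,\tau_K,D_1,\dots,D_N\}$. For $t\in\mathcal G$, let $\kappa(t)$ be the largest $k$ with $\tau_k\le t$. Then $T_j>t$ exactly when $D_j>t$ and $x_{j,\kappa(t)}=1$. All targets lie in $\mathcal G$, so (1) is equivalent to
$$\sum_{j:D_j>t}p_{\ell j}\,x_{j,\kappa(t)}\ge V_\ell-t\qquad\text{for all }\ell\text{ and }t\in\mathcal G. \tag{2}$$

Finally, given times $C_j\in[C_j^0,D_j]$, the smallest levels with $\tau_{k_j}\ge C_j$ satisfy
$$T_j\ge C_j,\qquad\tau_{k_j}\le(1+\eta)C_j. \tag{3}$$

### B. Prefix covers

For a fixed port and a fixed value of $\kappa(t)$, the constraints (2) involve nested sets of coflows. We study this structure separately.

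There are items $1,\dots,n$ with sizes $p_j>0$, costs $c_j\ge0$ and values $z_j\in[0,1]$. Each $i$ in a set $I\subseteq\{1,\dots,n\}$ has a demand $r_i>0$. A set $Q$ *covers* $i$ if $\sum_{j\in Q,\,j\le i}p_j\ge r_i$. A demand that does not exceed an earlier one is redundant, so we assume that $r_i$ increases with $i$. The *mass* of a set $J$ for $i$ is
$$\mu_i(J)=\sum_{j\in J,\ j\le i}z_j\min\{1,p_j/r_i\}.$$

The first lemma uses the standard split into large and small items (compare [12]).

**Lemma 3.** *Suppose $\mu_i(J)\ge7$ for all $i\in I'\subseteq I$. In polynomial time one finds $Q\subseteq J$ that covers every $i\in I'$ and has cost $c(Q)\le2\sum_{j\in J}c_jz_j$.*

*Proof.* Consider only items of $J$. Call $i\in I'$ *heavy* if the items $j\le i$ with $p_j\ge r_i$ have total $z$-value at least 1. We require one such item for each heavy $i$. Demands increase, so each item serves a consecutive range of heavy indices. The constraint matrix is therefore totally unimodular. Since $z$ is a fractional solution, we find an integral one of cost at most $\sum_Jc_jz_j$.

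Every other $i\in I'$ satisfies $\sum_{j\le i,\ p_j<r_i}z_jp_j\ge6r_i$. For $s\in\mathbb Z$, let class $s$ consist of the items with $2^s\le p_j<2^{s+1}$. Let $m_{is}$ be the total $z$-value of its items $j\le i$. We require at least $\lfloor m_{is}\rfloor$ of these items, for all $i$ and $s$.

Within a class these are prefix constraints, which are again totally unimodular. So we find a 0/1 solution of total cost at most $\sum_Jc_jz_j$. For non-heavy $i$, its total size in the prefix is at least
$$\sum_{s:\,2^s<r_i}2^s(m_{is}-1)\ge3r_i-2r_i=r_i .$$
The union of the two solutions is the required set. ∎

Now sample each item $j$ with probability $z_j$. A union bound over the uncovered prefixes would lose a factor $n$. We avoid this by repairing each prefix only with items from a narrow band of its size distribution.

**Lemma 4.** *Let $\alpha\ge12$ be an integer, and suppose $\mu_i(\{1,\dots,n\})\ge\alpha$ for all $i\in I$. In polynomial time one constructs a function $\Psi$ on $\{0,1\}^n$ with these properties.*

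1. *For every $X$, one finds in polynomial time a set $Q$ with $c(Q)\le\Psi(X)$ such that $Q\cup\{j:X_j=1\}$ covers all of $I$.*
2. *If the $X_j$ are independent with means $z_j$, then*
$$\mathbb E\,\Psi(X)\le\delta(\alpha)\sum_jc_jz_j,\qquad\delta(\alpha)=2(\alpha^3+e^{12})e^{-\alpha}.$$
3. *$\Psi$ is a sum of polynomially many products of rational-valued functions of single coordinates.*

*Proof.* Define the *core* of $i$ as
$$H_i=\big\{j\le i:\ \mu_i(\{h:p_h\le p_j\})\ge5\ \text{ and }\ \mu_i(\{h:p_h<p_j\})\le12\big\}.$$
The items violating the first condition have mass below 5: consider the largest of them. The items satisfying the second have mass at least 12: consider the smallest item violating it, or use $\alpha\ge12$ if there is none. Hence $\mu_i(H_i)\ge7$.

Let $I'$ be the set of indices not covered by the sample, and put $J=\bigcup_{i\in I'}H_i$. Lemma 3 gives a repair of cost at most $2\sum_{j\in J}c_jz_j$. It suffices to construct functions $\psi_j$, of the form in property 3, such that
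$$\psi_j(X)\ge\mathbf 1[j\in J],\qquad\mathbb E\,\psi_j\le(\alpha^3+e^{12})e^{-\alpha}.$$
We then take $\Psi=2\sum_jc_jz_j\psi_j$.

We use the following form of the Chernoff bound. For $g_h\in[0,1]$, $\lambda\in(0,1)$ and a positive integer $a$, consider
$$\lambda^{-a}\prod_h\big(1-(1-\lambda)g_hX_h\big). \tag{4}$$
This is nonnegative. Since $\lambda^g\le1-(1-\lambda)g$ on $[0,1]$, it is at least 1 whenever $\sum_hg_hX_h<a$. Its expectation is at most $\lambda^{-a}\exp(-(1-\lambda)\sum_hg_hz_h)$.

Fix $j$, and divide the indices whose core contains $j$ into groups by demand. One group has demands at most $p_j$. For $s\ge0$, group $s$ has demands in $(2^sp_j,2^{s+1}p_j]$. For each nonempty group we give one nonnegative term that is at least 1 if any of its members is uncovered. Below, $i$ is the *smallest* index of the group, so items $h\le i$ count towards every member.

*(a) Demands at most $p_j$.* As $j\in H_i$, the items $h\le i$ with $p_h\ge p_j$ have total $z$-value at least $\alpha-12$. Any one of them covers the entire group. Take $\prod_h(1-X_h)$ over these items. Its expectation is at most $e^{12-\alpha}$.

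*(b) Group $s$ with $2^s<\alpha$.* All demands of the group are below $2r_i$. Put $g_h=\min\{1,p_h/r_i\}$ for $h\le i$. The group is covered if $\sum_hg_hX_h\ge2$. Take (4) with $a=2$ and $\lambda=1/\alpha$. Its expectation is at most $\alpha^2e^{1-\alpha}$. There are at most $\lceil\log_2\alpha\rceil\le\alpha/3$ such groups.

*(c) Group $s$ with $2^s\ge\alpha$.* Use only the items $h\le i$ with $p_h\le p_j$, and put $g_h=p_h/p_j$. As $j\in H_i$, we have $\sum_hg_hz_h\ge5r_i/p_j>5\cdot2^s$. The group is covered if $\sum_hg_hX_h\ge2^{s+1}$. Take (4) with $a=2^{s+1}$ and $\lambda=1/2$. Its expectation is at most
$$\exp\big(2^s(2\ln2-5/2)\big)\le e^{-2^s}.$$
These bounds sum to at most $2e^{-\alpha}$. Moreover $5\cdot2^s\le n$, so $\lambda^{-a}$ has polynomial bit length.

Let $\psi_j$ be the sum of these terms, of which there are at most $n$. If $j\in J$, some group has an uncovered member, so $\psi_j\ge1$. Finally,
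$$\mathbb E\,\psi_j\le\Big(e^{12}+\frac e3\alpha^3+2\Big)e^{-\alpha}\le(\alpha^3+e^{12})e^{-\alpha}.\qquad∎$$

## VI. Algorithmic solution

Let $\alpha$ be the smallest integer $\alpha\ge12$ with
$$d\,(\alpha+1)^2\,\delta(\alpha)\le1. \tag{5}$$
Then $\alpha=\ln d+5\ln\ln d+O(1)$. Use the levels of Sec. V with $\eta=1/\alpha$. Their number is polynomial in the input length.

For a port $\ell$, a time $t\in\mathcal G$ and a set $A$ of coflows, put
$$r=V_\ell-t-\sum_{j\in A:\,D_j>t}p_{\ell j}.$$
If $r>0$, every 0/1 solution of (2) satisfies the knapsack-cover inequality
$$\sum_{j\notin A:\,D_j>t}\min\{1,p_{\ell j}/r\}\,x_{j,\kappa(t)}\ge1. \tag{6}$$
Indeed, either a chosen coflow in this sum has size at least $r$, or the truncation affects no chosen coflow.

For $x\in\mathcal X$, let $A_k=\{j:x_{jk}\ge1/\alpha\}$. Call $x$ *admissible* if (6) holds with $A=A_{\kappa(t)}$ for all $\ell$ and $t$ for which $r>0$.

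> **Algorithm 1.**
> 1. If sorting by deadlines is not primal-feasible, report that no primal-feasible order exists.
> 2. Find an admissible $x$ with $\operatorname{cost}(x)\le(1+1/\alpha)\,\mathrm{OPT}^p$.
> 3. Put $z_{jk}=\min\{1,\alpha x_{jk}\}$. Draw independent levels with $\Pr[k_j>k]=z_{jk}$.
> 4. For each port $\ell$ and each $1\le k<K$, apply Lemma 4 to the drawn levels to obtain a repair set $Q_{\ell k}$.
> 5. Raise the level of every $j\in Q_{\ell k}$ to at least $k+1$.
> 6. Return the order sorted by $T_j=\min\{\tau_{k_j},D_j\}$.

Step 3 is derandomized in the proof of Thm. 3.

### A. Correctness

**Lemma 5.** *If a primal-feasible order exists, Algorithm 1 returns one in polynomial time, and $C_j^\sigma\le T_j$ for all $j$.*

*Proof.* *Step 2.* We follow [17]. Scale the weights so that all $w_j\tau_k$ are integers. Let $Z^*$ be the least cost of a 0/1 point of $\mathcal X$ satisfying (2). By Lemma 2 and (3), $Z^*\le(1+1/\alpha)\mathrm{OPT}^p$.

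For an integer $Z$, run the ellipsoid method [23] on the polytope defined by $\mathcal X$, all inequalities (6), and $\operatorname{cost}(x)\le Z$. At each query point, test membership in $\mathcal X$, the budget and admissibility. A failed test supplies a separating inequality. So in polynomial time we either find an admissible point within the budget, or prove the polytope empty. The latter is impossible for $Z\ge Z^*$. Bisection on $Z$ completes the step.

*Step 4.* Fix $\ell$ and $k$. The items are the coflows $j\notin A_k$ that use $\ell$, sorted by decreasing deadline. Item $j$ has
$$\text{size }p_{\ell j},\qquad\text{cost }w_j\tau_{k+1},\qquad\text{value }z_{jk}=\alpha x_{jk},\qquad X_j=\mathbf 1[k_j>k].$$
Coflows in $A_k$ have $k_j>k$ with certainty. Hence each constraint (2) with $\kappa(t)=k$ either already holds, or asks to cover the prefix $\{j:D_j>t\}$ with the demand $r$ of (6). By admissibility this prefix has mass at least $\alpha$. So Lemma 4 applies.

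*Steps 5 and 6.* Raising levels never decreases a left side of (2). Thus after step 5, (2) holds whenever $\kappa(t)<K$. For $\kappa(t)=K$ it reads $V_\ell\le\tau_K$, which follows from step 1. Lemma 2 gives $C_j^\sigma\le T_j\le D_j$. ∎

### B. Approximation factor

**Theorem 3.** *Consider a batch released at time zero in which each coflow uses at most $d$ ports. If a primal-feasible order exists, a deterministic polynomial-time algorithm finds one with*
$$\sum_jw_jC_j^\sigma\le(\alpha+2)\,\mathrm{OPT}^p=\big(\ln d+5\ln\ln d+O(1)\big)\,\mathrm{OPT}^p .$$
*Its greedy schedule has slowdown at most $2E$, and for a feasible batch*
$$\sum_jw_j\widehat C_j\le\big(2\ln d+10\ln\ln d+O(1)\big)\,\mathrm{OPT}.$$
*With disjoint pairs, this schedule is feasible for (PS) and costs at most $(\alpha+2)\,\mathrm{OPT}$.*

*Proof.* Let $\Psi_{\ell k}$ be the function of Lemma 4 for port $\ell$ and index $k$. As a function of the levels drawn in step 3, define
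$$\Phi=\sum_jw_j\tau_{k_j}+\sum_{\ell}\sum_{k=1}^{K-1}\Psi_{\ell k}.$$
Raising $j$ to level $k+1$ costs at most $w_j\tau_{k+1}$. So by Lemma 5 the output satisfies $\sum_jw_jC_j^\sigma\le\Phi$.

The first sum in $\Phi$ has expectation $\operatorname{cost}(z)\le\alpha\operatorname{cost}(x)$. For the second, note that $\tau_{k+1}=(\alpha+1)(\tau_{k+1}-\tau_k)$ when $k\ge1$, and that each coflow is an item on at most $d$ ports. Therefore
$$\sum_{\ell,k}\mathbb E\,\Psi_{\ell k}\le d\,\delta(\alpha)\sum_j\sum_{k=1}^{K-1}w_j\tau_{k+1}\,\alpha x_{jk}\le d\,\delta(\alpha)\,\alpha(\alpha+1)\operatorname{cost}(x).$$
Using (5) and step 2,
$$\mathbb E\,\Phi\le\alpha\Big(1+\frac1{\alpha+1}\Big)\Big(1+\frac1\alpha\Big)\mathrm{OPT}^p=(\alpha+2)\,\mathrm{OPT}^p .$$

By property 3 of Lemma 4, $\Phi$ is a sum of polynomially many products of functions of single levels. Its conditional expectations can thus be computed exactly. Fix the levels one at a time, each to a value of positive probability that does not increase the conditional expectation. This gives $\Phi\le(\alpha+2)\mathrm{OPT}^p$ deterministically. The remaining claims follow from Lemma 1. ∎

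### C. Removing violations by rate control

Let $m\le M^2$ be the number of pairs that carry traffic. Put
$$P=\frac{v_{\max}}{v_{\min}}\cdot\frac{B_{\max}}{B_{\min}},\qquad\Lambda=\log(2NMP/\varepsilon),$$
where $v_{\min}$ is the smallest positive $v_{ej}$.

**Theorem 4.** *Let $\varepsilon\in(0,1]$ be rational. Consider a feasible batch released at time zero, and let $C_j^*$ be the CCTs of any optimal schedule. There are deterministic algorithms that return a schedule with slowdown at most $E$ and cost at most*

1. *$(1+\varepsilon)\mathrm{OPT}+O(m\Lambda^2/\varepsilon^2)\max_jw_jC_j^*$, in time polynomial in the input length and $1/\varepsilon$;*
2. *$(1+\varepsilon)\mathrm{OPT}$, in time $\exp(O(m\Lambda^3/\varepsilon^3))$ times a polynomial.*

The proof is in the Appendix. Part 1 gives factor $1+O(\varepsilon)$ whenever $\max_jw_jC_j^*\le\varepsilon^3\,\mathrm{OPT}/(m\Lambda^2)$.

**Corollary 1.** *If a primal-feasible order exists, one with $\sum_jw_j\widehat C_j\le(2+O(\varepsilon))\mathrm{OPT}^p$ can be found in time $\exp(O(M\Lambda^3/\varepsilon^3))$ times a polynomial. Polynomial time suffices if some optimal order has $\max_jw_jC_j^\sigma\le\varepsilon^3\,\mathrm{OPT}^p/(M\Lambda^2)$.*

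*Proof.* Replace each port $\ell$ by a pair of its own, with capacity $B_\ell$ and volumes $B_\ell p_{\ell j}$. The values $C_j^\sigma$ do not change, $m\le2M$, and $P$ grows by a factor of at most $M$. By Lemma 1, the new batch has optimum $\mathrm{OPT}^p$, attained by the greedy schedule of an optimal order. Apply Thm. 4 to it and sort by CCT. Lemma 1 gives the bound in the original fabric. ∎

## VII. Conclusions and discussion

For coflows released together, the best polynomial-time factor of primal-feasible σ-orders under greedy allocation is $2\ln d\pm O(\ln\ln d)$, unless P = NP. With disjoint pairs, (PS) itself has threshold $\ln d\pm O(\ln\ln d)$. Shared ports make (PS) almost polynomially hard, although it can still be solved nearly optimally under the conditions of Thm. 4.

These are worst-case results, and no experiments were run. The algorithms solve linear programs and are slower than CoFair. The constants are not optimized: $\alpha+2=22$ for $d=2$. We leave open whether a combinatorial algorithm attains Thm. 3, and whether (PS) has a polynomial-time approximation scheme for every fixed $M$.

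## Appendix

In the two reductions all capacities are 1. A *fresh* port is used by a single flow, and a *private* flow joins two fresh ports.

### Proof of Thm. 1

We use two known results. Set cover with sets of size at most a large constant $b$ is NP-hard to approximate within $\ln b-O(\ln\ln b)$ [24]. General set cover is NP-hard to approximate within some positive constant times the logarithm of the instance size [25].

*Part 1.* Let $b=\lfloor(d-4)/2\rfloor$. Take an instance with $n\ge2$ sets of size at most $b$, in which element $e$ lies in $f_e\ge1$ sets. Let opt be the size of a minimum cover, and put $E=b(n+1)+1$. Create a separate pair for each element, and the following coflows.

- Each set is a coflow of weight 1. It sends $1/f_e$ over the pair of each of its elements $e$, and has a private flow of volume 1. So $C^0_j=1$ and $D_j=E$.
- Each element has $E$ *blockers* of weight 0. Each sends $(E-1)/E$ over the element's pair, and has a private flow of volume $1-1/(nE)$. So $D_j=E-1/n$.

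Every element pair has load $E$, and all $C_j^0\le1$. Hence no slowdown below $E$ is feasible.

Given a minimum cover, serve first the sets outside it, then the blockers, then the cover. These three groups finish by $1$, $E-1/n$ and $E$, respectively. Thus the batch is feasible and
$$\mathrm{OPT}\le n+E\cdot\mathrm{opt}\le(E+n)\,\mathrm{opt}=(1+1/b)(E-1)\,\mathrm{opt}. \tag{7}$$

In a primal-feasible order, the last coflow on an element pair has $C_j^\sigma\ge E$ and $\widehat C_j\ge E$. It cannot be a blocker. These last coflows therefore form a cover $S$, and the cost is at least $E|S|$. By (7), a factor $\rho$ gives $|S|\le\rho(1+1/b)\,\mathrm{opt}$. Part 1 follows from [24].

*Part 2.* Add ingress ports $\ell_0,\dots,\ell_b$ and an egress port $\ell'$. Each set gets an extra flow of volume $1/n$ from $\ell_0$ to $\ell'$. Add one *relay* coflow of weight 0, with its flows listed in this order:

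- volume $E-1$ from $\ell_0$ to a fresh port;
- volume $(1-1/b)(E-1)$ from each of $\ell_1,\dots,\ell_b$ to a fresh port;
- volume $(E-1)/b$ from each of $\ell_1,\dots,\ell_b$ to $\ell'$.

Choose its $\phi$ so that its deadline is $E-1/n$. Every coflow uses at most $2b+4\le d$ ports.

Bound (7) still holds. On the new ports, first serve the sets outside the cover, which takes at most $1-1/n$. Then serve the relay at constant rates for time $E-1$. Finally serve the cover, which ends at time $E$.

Now take a primal-feasible order and define the cover $S$ as before. The relay precedes every member of $S$, since otherwise its $C^\sigma$ would be at least $E$.

Under greedy allocation, the relay and the sets preceding it saturate $\ell_0$ throughout $[0,E-1]$. The extra flows of those sets end by time 1. The relay's flows into $\ell'$ wait for their ingress ports until $(1-1/b)(E-1)\ge1$, and then saturate $\ell'$ for time $E-1$. So no member of $S$ finishes before $(2-1/b)(E-1)$. By (7), a factor $\rho$ gives
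$$|S|\le\rho\,\frac{1+1/b}{2-1/b}\,\mathrm{opt},$$
and part 2 follows from [24].

*Part 3.* Apply the construction of part 1, with $E=n+2$, to a general set cover instance. Take $E$ disjoint copies. Merge the blockers into $E$ coflows, each containing one blocker of every element of every copy. This changes no deadline. Give all coflows weight 1. Then
$$\mathrm{OPT}\le E(n+E\cdot\mathrm{opt})+E^2\le3E^2\,\mathrm{opt}.$$
A primal-feasible order yields a cover in every copy. If $S$ is the smallest of them, the order costs at least $E^2|S|$. So a factor $\rho$ gives a $3\rho$-approximation for set cover. Since $M$ is polynomial in the instance size, part 3 follows from [25]. ∎

### Proof of Thm. 2

Given a monotone formula with $n$ variable occurrences, the least number opt of true variables in a satisfying assignment is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$, for every fixed $\varepsilon>0$ [26].

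We first pass to a labeled path problem in the usual way (compare [27]). Represent an occurrence by an arc labeled with its variable, AND by series composition, and OR by parallel composition. This gives an acyclic graph with $n$ arcs, source $s$ and sink $t$. A set of variables satisfies the formula exactly when its arcs contain an $s$–$t$ path.

Put $E=n+1$. Create an ingress port $u^+$ for each node $u\ne t$, and an egress port $u^-$ for each node $u\ne s$. Call these the *main* ports. The coflows are as follows.

- Each variable is a coflow of weight 1. It has a unit flow from $u^+$ to $v^-$ for each of its arcs $(u,v)$.
- Each node $u\notin\{s,t\}$ gives a coflow of weight 0, with a unit *loop* flow from $u^+$ to $u^-$.
- All these coflows also have a private flow of volume $E$. The load $q_\ell$ that they put on a main port lies in $[1,E]$. So they have $C_j^0=E$ and $D_j=E^2$.
- Each main port $\ell$ has $E$ blockers of weight 0. Each has a flow of volume $(E^2-q_\ell)/E$ between $\ell$ and a fresh port, and a private flow of volume $(E^2-1)/E$. So $D_j=E^2-1$.

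Every main port has load exactly $E^2$, and all $C_j^0\le E$. Hence no slowdown below $E$ is feasible.

Take an $s$–$t$ path labeled by an optimal assignment. Its arcs, together with the loops at nodes off the path, form a perfect matching of the main ports. Serve this matching during $[E^2-1,E^2]$. Serve all other arcs and loops at rate $1/E$ during $[0,E]$. Main port $\ell$ then has exactly $E^2-q_\ell$ capacity left before time $E^2-1$, which its blockers use. Private flows run at full rate from time 0. The schedule is feasible, so
$$\mathrm{OPT}\le nE+E^2\,\mathrm{opt}\le2E^2\,\mathrm{opt}.$$

Conversely, a feasible schedule must saturate all main ports throughout $[0,E^2]$. During $[E^2-1,E^2]$ only arcs and loops remain on these ports. The amounts sent in this interval form a fractional perfect matching, whose support contains a perfect matching by Hall's theorem.

In that matching $s^+$ is matched by an arc. Whenever an arc matches $u^-$ with $u\neq t$, the loop at $u$ is unused, so $u^+$ is also matched by an arc. The graph is acyclic, so these arcs lead from $s$ to $t$.

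Hence the variables whose coflows end after $E^2-1$ satisfy the formula. For a $\rho$-approximate schedule, their number is at most $2\rho E^2\,\mathrm{opt}/(E^2-1)\le3\rho\,\mathrm{opt}$. As $N$ and $M$ are polynomial in $n$, the theorem follows by applying [26] with $\varepsilon/2$. ∎

### Proof of Thm. 4

*Levels.* In any schedule we may delete idle intervals and speed up every other constant-rate interval until some port is saturated. No CCT increases, and the schedule then ends by $Nm\,v_{\max}/B_{\min}$. We may therefore cap all deadlines at this value. Use the levels of Sec. V with $\eta=\varepsilon/5$. Since $\tau_1\ge v_{\min}/B_{\max}$, we have $K=O(\Lambda/\varepsilon)$. Let $k_j^*$ be the levels obtained from the optimal schedule by (3).

*The linear program.* The variables are $x\in\mathcal X$ and a nonnegative rate for each pair on each interval between consecutive points of $\{0\}\cup\mathcal G$. The rates obey the port capacities. Let $S_e(t)$ be the service that they offer to pair $e$ up to time $t$. We minimize $\operatorname{cost}(x)$ subject to
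$$S_e(t)+\sum_{j:D_j>t}v_{ej}\,x_{j,\kappa(t)}\ge\sum_jv_{ej}\qquad\text{for all }e\text{ and }t\in\mathcal G. \tag{8}$$

For integral $x$, (8) says $S_e(t)\ge\sum_{j:T_j\le t}v_{ej}$. Serving each pair in order of targets then completes every coflow $j$ by $T_j\le D_j$. Conversely, the levels $k_j^*$ satisfy (8), with the optimal rates averaged over each interval.

We guess a set $F$ of coflows, their levels $k_j^*$, and a bound $\Gamma$ with $w_j\tau_{k_j^*}\le\Gamma$ for all $j\notin F$. In the program, fix the levels of $F$. For $j\notin F$, impose $x_{jk}=0$ whenever $w_j\tau_{k+1}>\Gamma$. Call the remaining entries with $j\notin F$ and $1\le k<K$ *free*. For a correct guess, an optimal solution has $\operatorname{cost}(x)\le(1+\eta)\mathrm{OPT}$. We keep its rates and round $x$.

*Rounding.* Let $\bar x$ be obtained by replacing each free entry $x_{jk}$ with $\max\{x_{jk},1/N\}$. This costs at most $\Gamma/N$ per coflow. Put $y=\min\{1,(1+\eta)\bar x\}$ entrywise. Then $y\in\mathcal X$ and
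$$\operatorname{cost}(y)\le(1+\eta)(\operatorname{cost}(x)+\Gamma).$$

Let $J_k=\{j:0<y_{jk}<1\}$. For a pair $e$ and a time $t\in\mathcal G$ with $\kappa(t)=k$, define
$$f_{ek}(t)=\sum_{j\in J_k:\,D_j>t}v_{ej}\,\bar x_{jk}.$$
The positive values of $f_{ek}$ lie in $[v_{\min}/N,\,Nv_{\max}]$. Group the times with $f_{ek}(t)>0$ by $\lfloor\log_{1+\eta}f_{ek}(t)\rfloor$, and call the latest time of each group its *anchor*. Over all $e$ and $k$, the number of anchors is at most
$$R=\big\lceil mK\big(2+\log_{1+\eta}(N^2P)\big)\big\rceil=O(m\Lambda^2/\varepsilon^2).$$

Consider the points $y'\in\mathcal X$ that agree with $y$ on its 0/1 entries and satisfy, at each anchor $t'$,
$$\sum_{j\in J_k:\,D_j>t'}v_{ej}\,y'_{jk}=(1+\eta)f_{ek}(t'). \tag{9}$$
This polytope contains $y$. Let $y'$ be a vertex of minimum cost.

At most $R$ coflows have a fractional entry in $y'$. Indeed, without (9) the polytope is a product of integral polytopes, one for each coflow. Each fractional coflow can thus be moved both ways along some direction within its own factor. Any $R+1$ such directions have a nonzero combination that preserves (9), which is impossible at a vertex.

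Let $x'=\lceil y'\rceil\in\mathcal X$. Each rounded coflow costs at most $\Gamma$ in $x'$, so
$$\operatorname{cost}(x')\le(1+\eta)^2\,\mathrm{OPT}+(R+2)\Gamma. \tag{10}$$

*Feasibility.* Fix $e$ and $t$, and let $k=\kappa(t)$. For $j\notin J_k$ we have $x'_{jk}=y_{jk}\ge x_{jk}$. The coflows of $J_k$ contributed at most $f_{ek}(t)$ to (8). If this value is positive, let $t'\ge t$ be the anchor of $t$. Then
$$\sum_{j\in J_k:\,D_j>t}v_{ej}\,x'_{jk}\ge(1+\eta)f_{ek}(t')\ge f_{ek}(t).$$
Thus $x'$ satisfies (8) with the same rates, and no deadline is violated.

*The guesses.* We try all guesses and return the cheapest schedule found.

For part 1, take $F=\emptyset$ and let $\Gamma$ range over the $NK$ values $w_j\tau_k$. The guess $\Gamma=\max_jw_j\tau_{k_j^*}$ is correct, and it is at most $(1+\eta)\max_jw_jC_j^*$. Now (10) gives the claim.

For part 2, put $g=\lceil(R+2)/\eta\rceil$. If $N\le g$, guess all levels and take $\Gamma=0$. Otherwise let $F$ consist of the $g$ coflows with the largest values $w_j\tau_{k_j^*}$, and let $\Gamma$ be the smallest of these values. Then $\Gamma\le(1+\eta)\mathrm{OPT}/g$, so (10) is at most
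$$(1+\eta)(1+2\eta)\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$
The number of guesses is at most $(NK)^g=\exp(O(m\Lambda^3/\varepsilon^3))$. ∎
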